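# OPTIMAL DUAL FRAMES FOR CAUSAL QUANTIZATION OF FINITE FRAME EXPANSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much robustness a dual frame must give up in order to reconstruct accurately from causally quantized frame coefficients. Consider a frame of $N$ vectors of norm at most one in $\mathbb R^d$. Let $S_n$ be the frame operator of its first $n$ vectors, and let $A(\ell)$ be the minimum over $j$ of the $j$th smallest eigenvalue of $S_{N-j\ell}$. Fix $d$ and $L$, and suppose that $A(\ell)$ is of order $N$. We show that the least squared operator norm of a dual frame for which some causal $L$-level quantizer has error at most $L^{-\ell}$ on the whole unit cube is $(1+o(1))/A(\ell)$. No smoothness, randomness or reordering of the frame is needed. We also show that for every unit-norm tight frame, in its given order, a greedy noise-shaping scheme with a suitable step size and dual frame has error $\sqrt d\,L^{-(1-o(1))N/d}$ as $N/d\to\infty$, uniformly in $d$. This exponent is optimal, and the number of state variables is bounded in terms of $N/d$ alone.

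## 1. Introduction

A frame $\{e_n\}_{n=1}^N$ for $\mathbb R^d$ represents a signal $x$ by the measurements $\langle x,e_n\rangle$. An analog-to-digital converter receives these one at a time, perturbed by noise, as numbers $y_n=\langle x,e_n\rangle+\nu_n$. It is *causal*: it must output a symbol $q_n$ from an alphabet of size $L$ before it sees $y_{n+1}$. The decoder uses a dual frame $F=[f_1,\dots,f_N]$ to form $\widetilde x=\sum q_nf_n$, and its error is

$$x-\widetilde x=F(y-q)-F\nu. \tag{1.1}$$

The two terms in (1.1) favor different duals. The canonical dual is best for the second term. Lammers, Powell and Yılmaz [15] showed that it can be poor for the first, because Sigma-Delta ($\Sigma\Delta$) schemes leave boundary terms at the end of the expansion. For harmonic frames they obtained error of order $N^{-r}$ from alternative duals that vanish at that end. Later work reached exponential rates for particular classes of frames; see Section 3.

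This leaves two questions. How much robustness to noise must a dual frame lose in exchange for a given quantization accuracy? Which frames can be quantized at the optimal rate by noise shaping? We address both without assuming any regularity of the frame or of its order.

The answer to the first question is a formula. Let $S_n=\sum_{m\le n}e_me_m^*$, let $\lambda_j$ denote the $j$th smallest eigenvalue, and set

$$A(\ell)=\min_{1\le j\le d}\lambda_j(S_{N-j\ell}). \tag{1.2}$$

Fix $d$ and $L$, and assume that $\|e_n\|\le1$ and that $A(\ell)$ is at least a fixed multiple of $N$. Theorem 5.2 states that, as $N\to\infty$,

$$\inf\Big\{\|F\|^2:\ \sup_{\|y\|_\infty\le1}\|F(y-q)\|\le L^{-\ell}\Big\}=\frac{1+o(1)}{A(\ell)}, \tag{1.3}$$

where the infimum is over all dual frames and all causal $L$-level quantizers. For a unit-norm tight frame in fixed dimension, accuracy $L^{-\theta N/d}$ with $0<\theta<1$ therefore costs asymptotically at most a factor $1/(1-\theta)$ over the canonical dual. In particular, an arbitrarily small relative perturbation of the canonical dual supports exponential one-bit accuracy. The quantizer that attains (1.3) is not a linear feedback scheme, and its step size is a large constant depending on $d$, $L$ and the tolerance in (1.3).

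For the second question we use the usual greedy rule with linear feedback. Corollary 6.3 gives, for every unit-norm tight frame with sufficiently large redundancy $\rho=N/d$,

$$\sup_{\|y\|_\infty\le1}\|F(y-q)\|\le\sqrt d\;L^{-\rho+C\rho^{6/7}}, \tag{1.4}$$

with step size $2\rho/L$ and an absolute constant $C$. No quantizer has error below a constant multiple of $\sqrt{d/\rho}\,L^{-\rho}$. The scheme has $O(\rho^{2/7})$ state variables, however large $d$ is. Its coefficients depend on the frame. We prove that they exist, but do not give an efficient algorithm for finding them.

**Overview.** Section 2 collects facts on dual frames. Section 3 formulates the problem and discusses earlier work. Section 4 proves lower bounds for all causal quantizers. Section 5 constructs duals that attain (1.3), and Section 6 constructs the greedy scheme behind (1.4). Section 7 treats unit-norm tight frames and the roots-of-unity frames. The Appendix proves a selector theorem of Kadison–Singer type that is used in Section 6.

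## 2. Finite frames and their duals

We identify a frame with the $d\times N$ matrix $E=[e_1,\dots,e_N]$ of rank $d$. Its frame operator is $S=EE^*$. A $d\times N$ matrix $F$ is a *dual frame* if $FE^*=I$, and $\widetilde E=S^{-1}E$ is the *canonical dual*. We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, $\sigma_j$ for the $j$th largest singular value, and $\mathcal E$ for expectation.

We call $\|F\|^2$ the *noise gain* of $F$. Define $A(\ell)$ by (1.2) for integers $\ell\ge0$, with $S_n=0$ for $n\le0$. Then $A(0)$ is the optimal lower frame bound. Every dual has noise gain at least $1/A(0)$, with equality for $\widetilde E$. If all $\|e_n\|\le1$, then

$$A(\ell)-dt\le A(\ell+t)\le A(\ell),\qquad t=0,1,2,\dots \tag{2.1}$$

Our duals are $V$-duals in the sense of [8]. Suppose that a matrix $V$ with $N$ columns satisfies $\|VE^*x\|\ge\alpha\|x\|$ for all $x$, where $\alpha>0$. Then $F_V=(VE^*)^\dagger V$ is a dual frame, and

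$$\|F_Vw\|\le\|Vw\|/\alpha\qquad\text{for all }w\in\mathbb R^N. \tag{2.2}$$

The next lemma produces rows for $V$ that end by prescribed times. It is related to interpolation in nest algebras [1].

**Lemma 2.1.** *Let $E$ be any $d\times N$ matrix, and let $C$ be an invertible symmetric $d\times d$ matrix with $r$ negative eigenvalues. Suppose that $n_1\le\dots\le n_r\le N$ and that $C+S_{n_i}$ has at most $r-i$ nonpositive eigenvalues for each $i$. Then there are orthonormal $a_1,\dots,a_r\in\mathbb R^N$, with $a_i$ supported in $\{1,\dots,n_i\}$, such that*

$$C+\sum_{i=1}^r(Ea_i)(Ea_i)^*\succ0.$$

*Proof.* Let $n_+$ count positive eigenvalues. The two Schur complements of $\begin{pmatrix}C&Z\\Z^*&-I\end{pmatrix}$ give

$$n_+(C+ZZ^*)=n_+(C)+n_+(-I-Z^*C^{-1}Z). \tag{2.3}$$

Hence the quadratic form $B(a)=-\|a\|^2-\langle C^{-1}Ea,Ea\rangle$ has positive index at least $i$ on the coordinate subspace $\mathbb R^{n_i}$.

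If $B$ is positive definite on an $(i-1)$-dimensional subspace of $\mathbb R^{n_i}$, then the $B$-orthogonal complement of that subspace in $\mathbb R^{n_i}$ contains a vector with $B(a)>0$. By induction there are subspaces $W_1\subset\dots\subset W_r$, with $\dim W_i=i$ and $W_i\subset\mathbb R^{n_i}$, on which $B$ is positive definite. Choose orthonormal $a_i\in W_i$ and apply (2.3) to $Z=[Ea_1,\dots,Ea_r]$. The right side equals $(d-r)+r$. □

## 3. The causal quantization problem

**Definition 3.1.** A *causal $L$-level quantizer* is a map $\mathcal Q:y\mapsto q$ from $[-1,1]^N$ to $\mathcal A^N$, where $\mathcal A\subset\mathbb R$ has $L\ge2$ elements, such that $q_n$ depends only on $y_1,\dots,y_n$. Its *distortion* with a dual frame $F$ is

$$D(\mathcal Q,F)=\sup_{\|y\|_\infty\le1}\|F(y-\mathcal Q(y))\|.$$

The quantizer may depend on the frame. By (1.1), $\|x-\widetilde x\|\le D(\mathcal Q,F)+\|F\|\,\|\nu\|$ whenever $\|y\|_\infty\le1$.

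Let $\mathcal A_L^\delta$ be the symmetric arithmetic progression with $L$ elements and step $\delta$, and let $Q$ round to a nearest element of it. A *greedy noise-shaping scheme* has the form

$$q_n=Q(y_n+h_n),\qquad u_n=y_n+h_n-q_n,\qquad h_n=\sum_{m<n}h_{nm}u_m. \tag{3.1}$$

We say that it has *feedback bound* $\beta$ if $\sum_m|h_{nm}|\le\beta$ for all $n$. If also $\beta+2/\delta\le L$, then by induction $|y_n+h_n|\le L\delta/2$ and $|u_n|\le\delta/2$ for all $n$. This is the standard stability criterion [8, Proposition 2.1].

$\Sigma\Delta$ quantization of finite frames was introduced in [3]. Besides [15], polynomial rates were obtained with Sobolev duals for frames drawn from smooth paths [4] and for Gaussian frames [12]. Krahmer, Saab and Ward [14] obtained root-exponential rates for harmonic and Sobolev self-dual frames. Iwen and Saab [13] obtained exponential decay in the bit rate by compressing the $\Sigma\Delta$ output further.

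The closest results are those of Chou and Güntürk. Using beta encoders [10] and beta duals, they proved the bound $\sqrt d\,L^{-(1-\eta)N/d}$ on the unit ball for Gaussian frames, with high probability [8]. They also obtained entropic rates for Fourier frames and other classical examples [9]. Their approach needs a lower bound on a least singular value, which is verified separately for each class of frames. Moreover, a rate-optimal beta dual decays geometrically along each of about $d$ blocks, so it does not average out noise as $N$ grows. To our knowledge, neither a result for all frames in their given order nor a formula such as (1.3) was previously available.

## 4. Lower bounds for causal quantizers

A causal quantizer has few symbols left with which to describe its last inputs, so the last dual vectors must be nearly of low rank. This extends the boundary obstruction of [15] to all causal quantizers in the sense of Definition 3.1.

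**Theorem 4.1.** *For every frame $E$, dual $F$, causal $L$-level quantizer $\mathcal Q$ and integer $\ell\ge0$,*

$$D(\mathcal Q,F)\ge\frac{1-\|F\|\sqrt{A(\ell)}}{\|E\|}\,L^{-\ell}. \tag{4.1}$$

*Proof.* Write $D=D(\mathcal Q,F)$. Fix $j$, put $n=\max(N-j\ell,0)$, and split $F=[F',F'']$ and $E=[E',E'']$ after the $n$th column.

Consider the inputs $y=(0,y'')$ with $\|y''\|\le1$. By causality they produce at most $L^{N-n}$ different outputs. The vectors $Fy=F''y''$ fill an ellipsoid that contains a $j$-dimensional ball of radius $\sigma_j(F'')$, and each of them is within $D$ of a point $Fq$. Comparing $j$-dimensional volumes gives

$$\sigma_j(F'')\le D\,L^{(N-n)/j}\le D\,L^\ell. \tag{4.2}$$

On some subspace of codimension $j-1$, the operator $F''E''^*$ has norm at most $\sigma_j(F'')\|E\|$. This subspace meets the span of the $j$ lowest eigenvectors of $S_n$ in a unit vector $x$. Since $x=F'E'^*x+F''E''^*x$,

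$$1\le\|F\|\sqrt{\lambda_j(S_n)}+D\,L^\ell\|E\|.$$

Minimize over $j$. □

The proof uses only inputs near zero. If the quantizer has to tolerate only noise of size $\nu_0\le1$, then (4.1) holds with an extra factor $\nu_0$.

**Corollary 4.2.** *If all $\|e_n\|\le1$ and $D(\mathcal Q,F)\le L^{-\ell}$, then*

$$\|F\|^2\ge\frac{(1-N^{-1/2})^2}{A(\ell)+d\lceil\log_2N\rceil}.$$

*Proof.* Let $t=\lceil\log_2N\rceil$. If $\ell\ge t$, apply (4.1) with $\ell-t$, using $\|E\|\le\sqrt N$ and (2.1). Otherwise use $\|F\|^2\ge1/A(0)$ and (2.1). □

The following volume bound needs neither causality nor noise.

**Lemma 4.3.** *For a unit-norm tight frame with $\rho=N/d$, every $L$-level quantizer and every dual satisfy*

$$D(\mathcal Q,F)\ge\sqrt{2d/(\pi e\rho)}\;L^{-\rho}.$$

*Proof.* By Vaaler's theorem [17], every $d$-dimensional central section of $[-1,1]^N$ has volume at least $2^d$. Thus $\{x:\|E^*x\|_\infty\le1\}$ has volume at least $2^d\rho^{-d/2}$. This set is covered by $L^N$ balls of radius $D(\mathcal Q,F)$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. □

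## 5. Alternative duals with optimal noise gain

To attain the bound of Section 4, an index must serve two purposes at once. Its symbol carries a digit of one coordinate of the signal, while its measurement helps to average out the noise in other coordinates. The digits must therefore not correlate with the averaging weights. We arrange this by giving each number many expansions to choose from, an idea known in line coding as guided scrambling [11]. Here the expansions must also be decodable by a fixed linear form.

**Lemma 5.1.** *Let $L\ge2$ and $0<\eta<1$. There are integers $K\ge M\ge(1-\eta)K>0$ and a vector $c\in\mathbb R^K$ with $\|c\|_1\le4$ that have the following property. For every $|z|\le1$ there is a random word $q\in(\mathcal A_L^1)^K$ such that*

$$|z-\langle c,q\rangle|\le\tfrac12L^{-M}\ \text{ always},\qquad\|\mathcal Eq\|\le\eta\sqrt K.$$

*Proof.* Let $M\ge r\ge1$ and $K=r+2+M$. Take $p_1,\dots,p_r$ independent and uniform in $\mathcal A_L^1$, and extend them with period $r$. Put $s=\sum_{i=1}^Mp_iL^{-i}$. This is a linear form in $p_1,\dots,p_r$ whose coefficients are positive with sum at most one, and $|s|<1/2$.

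Write $z-s=m+\xi$ with $m\in\{-1,0,1\}$ and $-1/2\le\xi<1/2$. The integer $m$ is a sum of two symbols $m_1,m_2$. Let $b_i+(L-1)/2$ be the base $L$ digits of $\xi+1/2$, so that $b_i\in\mathcal A_L^1$ and $\xi=\sum_{i\ge1}b_iL^{-i}$. Set

$$q=(p_1,\dots,p_r,m_1,m_2,b_1,\dots,b_M),\qquad\langle c,q\rangle=s+m_1+m_2+\sum_{i\le M}b_iL^{-i}.$$

Then $\|c\|_1\le4$ and $|z-\langle c,q\rangle|\le L^{-M}/2$.

The digit $b_i$ is determined by $L^{i-1}(z+1/2-s)$ modulo one. Suppose that $i\le M-r+1$, and split $L^{i-1}s$ into three parts.

- The terms with index below $i$ are constant modulo one.
- The next $r$ terms have a sum that is uniform on $L^r$ equally spaced points of the circle.
- The remaining terms total at most $L^{-r}/2$ in absolute value.

So the point determining $b_i$ can be coupled with a uniform point of the circle at distance at most $L^{-r}$. The digits of these two points differ with probability at most $2L^{1-r}$, whence $|\mathcal Eb_i|\le2L^{2-r}$.

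The $p_i$ have mean zero, and only $r+1$ other coordinates remain. Therefore

$$\|\mathcal Eq\|^2\le4ML^{4-2r}+(r+1)L^2.$$

Choose first $r$ and then $M$ sufficiently large. □

**Theorem 5.2.** *Fix $d\ge1$, $L\ge2$ and $0<\varepsilon<1$. There are $\delta>0$ and $N_0$ such that the following holds for every frame of $N\ge N_0$ vectors in $\mathbb R^d$ with $\|e_n\|\le1$, and every integer $\ell\ge0$ with $A(\ell)\ge\varepsilon N$.*

*(a) There are a dual frame $F$ and a deterministic causal quantizer $\mathcal Q$ with alphabet $\mathcal A_L^\delta$ such that*

$$D(\mathcal Q,F)\le L^{-\ell}\qquad\text{and}\qquad\|F\|^2\le\frac{1+\varepsilon}{A(\ell)}.$$

*(b) Every dual frame and causal $L$-level quantizer with $D(\mathcal Q,F)\le L^{-\ell}$ satisfy $\|F\|^2\ge(1-\varepsilon)/A(\ell)$.*

*Proof.* Part (b) follows from Corollary 4.2.

For (a), let $\eta>0$ be small in terms of $d$ and $\varepsilon$, and take $K,M,c$ from Lemma 5.1. Set

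$$\Gamma=L^M,\qquad\mu=\min\{\eta,1/(8\Gamma)\},\qquad\delta=1/\mu.$$

After dividing by $\delta$, we may work with the alphabet $\mathcal A_L^1$ and inputs $\|y\|_\infty\le\mu$. Throughout, $N$ is large in terms of all these constants.

**I. Layout.** Put

$$P=\lceil\eta N\rceil,\qquad\ell'=\ell+\lceil4\eta N\rceil,\qquad A'=A(\ell)-6\eta dN>0.$$

By (2.1), $A(\ell')>0$, so $d\ell'<N$. For $1\le i\le d$ let $n_i=N-(d-i+1)\ell'$, and call $\{n_i+1,\dots,n_i+\ell'\}$ the $i$th *segment*. Each segment begins with $P$ *transfer indices*, followed by $p=\lfloor(\ell'-P)/K\rfloor$ *words* of $K$ indices each. All other indices, inside or outside the segments, are *idle*.

**II. The dual frame.** Replace $e_n$ by zero at the $dP$ transfer indices, and let $S_n'$ be the resulting partial frame operators. Then

$$\lambda_j(S'_{N-j\ell'})\ge A(\ell)-d\lceil4\eta N\rceil-dP>A',\qquad1\le j\le d.$$

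Apply Lemma 2.1 to the modified vectors, with $C=-A'I$ and $r=d$. Let $V$ be the matrix with rows $a_i^*$, with its transfer columns set to zero. Its $i$th row is supported in $\{1,\dots,n_i\}$, and

$$\|V\|\le1,\qquad\|V\|_{\rm Frob}^2\le d,\qquad\|VE^*x\|\ge\sqrt{A'}\,\|x\|.$$

Let $\gamma=12\eta\sqrt{Nd}/P$. Define a $d\times N$ matrix $W$ whose $i$th row is supported in the $i$th segment. This row equals $\gamma$ at the transfer indices, $\gamma\Gamma^{-b}c$ on word number $b=0,\dots,p-1$, and zero at the idle indices. The rows have disjoint supports, so

$$\|W\|\le\gamma\sqrt{P+32}\le17\sqrt{\eta d}.$$

Let $F=F_{V+W}$. Since $\|E\|\le\sqrt N$, the bound (2.2) holds with $\alpha=\sqrt{A'}-17\sqrt{\eta dN}$. Hence

$$\|F\|\le\frac{1+17\sqrt{\eta d}}{\sqrt{A(\ell)-6\eta dN}-17\sqrt{\eta dN}}.$$

Because $N\le A(\ell)/\varepsilon$, a small enough $\eta$ gives $\|F\|^2\le(1+\varepsilon)/A(\ell)$. Also $\alpha\ge1$ for large $N$.

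**III. The quantizer.** The quantizer keeps track of $Vy$ and of $Z=Vq$, both restricted to the indices already processed. At time $n_i$ it knows $z_i=(V(y-q))_i$ completely, and it sets a scalar state to $u=z_i/\gamma$. It then proceeds as follows.

- At a transfer index it outputs $q_n=Q(u+y_n)$ and replaces $u$ by $u+y_n-q_n$.
- At the start of a word it considers the possible values of the random word in Lemma 5.1 for $z=u$. It outputs one that minimizes the norm of the updated $Z$. At the end of the word it replaces $u$ by $\Gamma(u+\langle c,y-q\rangle)$, where $y$ and $q$ are restricted to the word.
- At an idle index it outputs a symbol that minimizes the norm of the updated $Z$.

These rules are causal. We check by induction in time that $|u|\le1$ at the start of every word, so that they are well defined.

Let $V_b$ consist of the columns of $V$ belonging to a word or idle index $b$. Compare the minimizing choice with the random word, or with a uniformly random symbol at an idle index. This gives

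$$\|Z_{\rm new}\|^2\le(\|Z\|+\alpha_b)^2+KL^2\|V_b\|_{\rm Frob}^2,$$

where $\alpha_b=\eta\sqrt K\|V_b\|_{\rm Frob}$ for a word and $\alpha_b=0$ for an idle index. Transfer indices do not change $Z$. There are at most $N/K$ words, so iteration and the Cauchy–Schwarz inequality yield

$$\|Z\|\le\sum_b\alpha_b+\Big(KL^2\sum_b\|V_b\|_{\rm Frob}^2\Big)^{1/2}\le\eta\sqrt{Nd}+L\sqrt{Kd}.$$

Also $\|Vy\|\le\mu\sqrt N$. Thus $|z_i|\le3\eta\sqrt{Nd}$, and each segment starts with $|u|\le P/4$.

Since $\mu\le1/4$, a transfer step gives $|u_{\rm new}|\le\max\{1/2,\,|u|-1/4\}$. So $|u|\le1/2$ after the $P$ transfer steps. A word that starts with $|u|\le1$ ends with $|u|\le1/2+4\Gamma\mu\le1$. This completes the induction.

**IV. The distortion.** Unwinding the updates in the $i$th segment shows that $((V+W)(y-q))_i$ equals $\gamma\Gamma^{-p}$ times the last value of $u$ in that segment. Furthermore,

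$$Mp\ge(1-\eta)(\ell'-P-K)\ge\ell+\eta N.$$

Restoring the factor $\delta$ and using (2.2), we obtain

$$D(\mathcal Q,F)\le\delta\sqrt d\,\gamma\,L^{-\ell-\eta N}.$$

Since $\gamma\le12\sqrt{d/N}$, this is at most $L^{-\ell}$ for large $N$. □

## 6. Greedy noise shaping in arbitrary dimension

We now give up control of the noise gain, and ask instead for a scheme of the form (3.1) with estimates uniform in $d$.

Cut the indices into *segments* of $\ell$ consecutive indices, counting from the end. Each segment will encode one linear combination of earlier quantization errors to about $\ell$ digits. For the optimal exponent, $\ell$ must be close to the redundancy, so for a unit-norm tight frame there are barely more than $d$ segments. The next result shows that they suffice, even though each segment can use only its recent past.

**Proposition 6.1.** *Let $k\ge5$ and $\ell\ge1$ be integers. Suppose that $\sum_nv_nv_n^*=I$ and $\|v_n\|^2\le(1-4/k)/\ell$ for all $n$. Then there are a set $\mathcal J$ of full segments and vectors $a_J\in\mathbb R^N$, $J\in\mathcal J$, with the following properties. Each $a_J$ is supported in the $2k^2\ell$ indices preceding $J$ and has $\|a_J\|_1\le1$. The vectors $s_J=\sum_na_J(n)v_n$ satisfy*

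$$\sum_{J\in\mathcal J}s_Js_J^*\succeq\frac1{k^5\ell}\,I.$$

*Proof.* Write $\epsilon=1/k$. Prepend zero vectors so that the indices split into blocks $I_1,\dots,I_p$ of $k$ segments each, followed by a terminal block of $k^2$ segments. A segment that meets the padding can only receive $s_J=0$, so such segments are discarded at the end.

Let $A_i=\sum_{n\in I_i}v_nv_n^*$ and $S_*=\sum_iA_i$. Then $T=I-S_*$ is the frame operator of the terminal block. Each segment contributes trace at most $1-4\epsilon$.

**I. Selection from the blocks.** Let $\Pi$ be the spectral projection of $S_*$ for the eigenvalues exceeding $\epsilon^3$, and let $r=\operatorname{rank}(I-\Pi)$. Define

$$X=(1-\epsilon)S_*\Pi+\epsilon^2(I-\Pi),\qquad k_i=\lfloor\operatorname{tr}(X^{-1}A_i)\rfloor+3.$$

Apply Theorem 8.2 to the random vectors $\sqrt{k\ell}\,v_n$, with $n$ uniform in $I_i$. It selects $k_i$ indices from each $I_i$, with repetitions allowed, such that

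$$R:=k^2\ell\sum_{\rm selected}v_nv_n^*\succeq k(S_*-X)\succeq S_*-\epsilon(I-\Pi). \tag{6.1}$$

**II. Counting.** Take any $b\ge0$ of the blocks, and let $G\preceq S_*$ be the sum of their operators $A_i$. Write $S_*^{-1}\Pi$ for the inverse of $S_*$ on the range of $\Pi$, extended by zero. Both terms in $S_*^{-1}\Pi=\Pi+(S_*^{-1}\Pi-\Pi)$ are positive semidefinite, so

$$\operatorname{tr}(S_*^{-1}\Pi G)\le\operatorname{tr}G+\operatorname{tr}(\Pi T).$$

We also have

$$\epsilon^{-2}\operatorname{tr}((I-\Pi)G)\le\epsilon r,\qquad\operatorname{tr}((I-\Pi)T)\ge(1-\epsilon^3)r\ge(1-\epsilon)(1+\epsilon)r.$$

Together these inequalities give

$$r+\operatorname{tr}(X^{-1}G)\le\frac{\operatorname{tr}G+\operatorname{tr}T}{1-\epsilon}\le(1-3\epsilon)(bk+k^2).$$

Therefore, summing over the chosen blocks,

$$r+\sum k_i\le bk+k^2-3k. \tag{6.2}$$

The case $b=0$ shows that $r<k^2$.

**III. Scheduling.** At the end of each block, put its selected indices into a queue. Let each segment $J$ remove the oldest waiting index, if there is one, and let $a_J$ be the corresponding coordinate vector.

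Fix $i$, and let $i_0\le i$ be the last block whose indices arrived at an empty queue. The indices from blocks $i_0,\dots,i$ are served by consecutive segments, starting immediately after block $i_0$. By (6.2) there are at most $(i-i_0)k+k^2-r$ of them. So the indices from block $i$ are served within $k^2-r$ segments after that block ends. This proves the support condition for these $a_J$, and shows that the last $r$ segments are still free.

**IV. The terminal block.** Choose $\tau\in(\epsilon^3,\epsilon)$ that is not an eigenvalue of $R$ and is smaller than every eigenvalue of $S_*$ on the range of $\Pi$. By (6.1), $C=R-\tau I$ is positive definite on the range of $\Pi$. It therefore has $r'\le r$ negative eigenvalues.

For $1\le j\le k^2$, let $T_j$ be the frame operator of the last $j$ segments. By (6.1),

$$C+(T-T_j)\succeq(1-2\epsilon)I-T_j.$$

Since $\operatorname{tr}T_j\le(1-4\epsilon)j$, the left side has at most $j-1$ nonpositive eigenvalues.

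Apply Lemma 2.1 to $C$ and the vectors of the terminal block, taking $n_i$ to be the index just before the last $r'-i+1$ segments. This gives one unit coefficient vector for each of the last $r'$ segments, supported in the part of the terminal block that precedes that segment. Its $\ell^1$ norm is at most $k\sqrt\ell$. Divide it by $k\sqrt\ell$ to obtain $a_J$. The conclusion of Lemma 2.1 now reads

$$k^2\ell\sum_Js_Js_J^*\succ\tau I\succeq k^{-3}I.\qquad\square$$

We shall use the following theorem of Marcus, Spielman and Srivastava [16, Theorem 1.4]. If $w_j$ are independent, finitely supported random vectors with $\sum\mathcal Ew_jw_j^*=I$ and $\mathcal E\|w_j\|^2\le t$, then $\|\sum w_jw_j^*\|\le(1+\sqrt t)^2$ with positive probability. Adjoining deterministic vectors shows that $\sum\mathcal Ew_jw_j^*\preceq I$ suffices.

**Theorem 6.2.** *Let $E$ be a frame with $\|e_n\|\le1$ and lower frame bound $\rho$. Let $k\ge5$ be an integer, and let $\beta>1$ and $\delta>0$ satisfy $\beta+2/\delta\le L$. Set*

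$$\gamma=\frac{\beta-1}{\beta+1},\qquad\ell=\lfloor(1-4/k)\rho\rfloor,\qquad P=\big\lceil3\sqrt{k^5\ell}/\gamma\big\rceil,$$

*and assume that $1\le P\le\ell$. Then there are a dual frame $F$ and a greedy scheme $\mathcal Q$ of the form (3.1), with alphabet $\mathcal A_L^\delta$ and feedback bound $\beta$, such that*

$$D(\mathcal Q,F)\le\frac\delta2\sqrt{\frac N{\ell\rho}}\;\beta^{-(\ell-P)}. \tag{6.3}$$

*The scheme reads the coefficients in the given order and uses at most $2k^2+2$ real state variables.*

*Proof.* The vectors $v_n=S^{-1/2}e_n$ satisfy $\|v_n\|^2\le1/\rho$, so Proposition 6.1 applies to them. For $J\in\mathcal J$ put

$$z_J=\sum_ma_J(m)(y_m-q_m).$$

This number is known before $J$ begins.

**I. The scheme.** Let $\omega_n\in\{-1,1\}$ be signs to be chosen later. If $n$ is the $i$th index of a segment $J\in\mathcal J$, define $h_n$ by

$$\omega_nh_n=\begin{cases}\gamma z_J,&i=1,\\ \omega_{n-1}u_{n-1}+\gamma z_J,&2\le i\le P,\\ \beta\,\omega_{n-1}u_{n-1},&P<i\le\ell.\end{cases}$$

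For all other $n$ put $h_n=0$. Thus each segment in $\mathcal J$ runs a first order $\Sigma\Delta$ scheme and then a beta encoder.

Suppose that the feedback bound $\beta$ holds before time $n$. Then each earlier $y_m-q_m=u_m-h_m$ is a linear combination of the $u$'s with coefficients of $\ell^1$ norm at most $1+\beta$. So is $z_J$. Since $1+\gamma(1+\beta)=\beta$, the feedback bound holds at time $n$ as well. Consequently $|u_n|\le\delta/2$ for all $n$.

At any time the scheme stores the latest $u_n$, together with partial sums for $z_J$ for the current segment and the next $2k^2$ segments.

**II. The dual frame.** For the $i$th index $n$ of a segment, let $c_n=\min\{1,\beta^{P-i}\}$. If $n(J)$ is the last index of $J\in\mathcal J$, the recursion gives

$$\gamma Pz_J+\sum_{n\in J}\omega_nc_n(y_n-q_n)=\beta^{-(\ell-P)}\omega_{n(J)}u_{n(J)}.$$

Let $V$ be the matrix whose row $J$, applied to $y-q$, is the left side. It has at most $N/\ell$ rows, so

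$$\|V(y-q)\|\le\frac\delta2\sqrt{N/\ell}\;\beta^{-(\ell-P)}. \tag{6.4}$$

Row $J$ of $VE^*S^{-1/2}$ is $(\gamma Ps_J+w_J)^*$, where $w_J=\sum_{n\in J}\omega_nc_nv_n$. For independent uniform signs, the $w_J$ are independent and satisfy $\sum\mathcal Ew_Jw_J^*\preceq I$ and $\mathcal E\|w_J\|^2\le1$. We may therefore fix the signs so that $\|\sum w_Jw_J^*\|\le4$. By Proposition 6.1,

$$\|VE^*S^{-1/2}x\|\ge\Big(\frac{\gamma P}{\sqrt{k^5\ell}}-2\Big)\|x\|\ge\|x\|.$$

Hence $\|VE^*x\|\ge\sqrt\rho\,\|x\|$. Take $F=F_V$ and combine (2.2) with (6.4). □

**Corollary 6.3.** *There are absolute constants $C$ and $\rho_0$ with the following property. For every $L\ge2$ and every unit-norm tight frame with $\rho=N/d\ge\rho_0$, in any order, there are a dual frame and a stable greedy scheme with step size $2\rho/L$ and at most $C\rho^{2/7}$ state variables such that*

$$\sqrt{2d/(\pi e\rho)}\;L^{-\rho}\le D(\mathcal Q,F)\le\sqrt d\;L^{-\rho+C\rho^{6/7}}.$$

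*Proof.* Take $k=\lceil\rho^{1/7}\rceil$, $\beta=L(1-1/\rho)$ and $\delta=2\rho/L$. For large $\rho$ we have $\gamma\ge1/5$, so $P$ and $\rho-\ell$ are $O(\rho^{6/7})$. Since $(1-1/\rho)^{-\rho}\le4$, the right side of (6.3) is at most $4\rho\sqrt d\,L^{-(\ell-P)}$. The lower bound is Lemma 4.3. □

Letting the step size grow with the redundancy in order to push $\beta$ toward $L$ follows [8]. Theorem 6.2 also applies to a fixed alphabet. For example, take symbols $\pm1$ and inputs bounded by a fixed $\mu\in(0,1)$. After rescaling, one may use $\beta=2-\mu$. Every unit-norm tight frame then admits error $\sqrt d\,(2-\mu)^{-(1-o(1))\rho}$ as $\rho\to\infty$, uniformly in $d$.

## 7. Examples

**7.1. Unit-norm tight frames.** Let $\rho=N/d$. Then $S_{N-j\ell}=\rho I-T$, where $T\succeq0$ has trace at most $j\ell$. The $j$th largest eigenvalue of $T$ is at most $\ell$, so

$$A(\ell)\ge\rho-\ell. \tag{7.1}$$

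For $\ell\le\rho$, equality holds when each vector of an orthonormal basis is repeated $\rho$ times consecutively.

Fix $d$, $L$, $\theta\in(0,1)$ and $\varepsilon>0$. By Theorem 5.2, every sufficiently large unit-norm tight frame, in any order, has a dual and a causal quantizer with

$$D(\mathcal Q,F)\le L^{-\theta N/d},\qquad\|F\|^2\le\frac{1+\varepsilon}{1-\theta}\,\|\widetilde E\|^2.$$

The equality case of (7.1) shows that $1/(1-\theta)$ cannot be improved for this class. Since $FF^*=\rho^{-1}I+(F-\widetilde E)(F-\widetilde E)^*$, we also have

$$\|F-\widetilde E\|^2\le\frac{\theta+\varepsilon}{1-\theta}\,\|\widetilde E\|^2.$$

Thus exponential accuracy is available arbitrarily close to the canonical dual. For the canonical dual itself, the argument for (4.2) with $j=1$ and $n=N-1$ gives $D(\mathcal Q,\widetilde E)\ge d/(LN)$ for every causal quantizer.

**7.2. Roots-of-unity frames.** Let $e_n=[\cos(2\pi n/N),\sin(2\pi n/N)]^T$. The eigenvalues of $S_n$ are

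$$\frac n2\pm\frac{|\sin(2\pi n/N)|}{2\sin(2\pi/N)}.$$

For fixed $\theta\in(0,1)$ and $\ell=\theta N/2+O(1)$, this gives $A(\ell)=(a(\theta)+o(1))N/2$, where

$$a(\theta)=\min\Big\{1-\frac\theta2-\frac{\sin\pi\theta}{2\pi},\ \ 1-\theta+\frac{|\sin2\pi\theta|}{2\pi}\Big\}.$$

By Theorem 5.2, the least noise gain compatible with distortion $L^{-\theta N/2}$ is asymptotically $1/a(\theta)$ times that of the canonical dual. For instance, one-bit distortion $2^{-N/8}$ costs a factor of about $1.31$, and distortion $2^{-N/4}$ costs a factor of $2$.

## 8. Appendix: a selector theorem

This appendix proves the selection result used in Proposition 6.1. Subframes of nearly minimal size were constructed in [2, 6], and with a fixed block of vectors in [18]. Selector theorems and subframes near the critical density appear in [5, 7]. We need a separate count for every block, equal to a trace up to an additive constant.

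The method is that of interlacing families [16], whose statements we cite by their numbers in the arXiv version. The additional step is to apply all the differential operators of one block at once. The first part of the next proof is the lower barrier estimate of [2] in polynomial form.

**Lemma 8.1.** *Let $\kappa\ge3$ be an integer, and define $\Lambda f=((1+\partial_s)^\kappa f)(-1)$. Suppose that $f$ is a real polynomial with only real zeros, that $f>0$ on $[0,\infty)$, and that $f'(0)\le(\kappa-2)f(0)$. Then $\Lambda f>0$ and $\Lambda(sf)\ge0$.*

*Proof.* The constant case is immediate, so let $f$ be nonconstant. Put $\phi=\kappa-2$ and $\tau=1/(1+\phi)$. We claim that if $f>0$ on $[x,\infty)$ and $f'(x)/f(x)\le\phi$, then the real-rooted polynomial $f+f'$ has the same two properties at $x-\tau$.

The zeros of $f$ are at most $x-1/\phi<x-\tau$. So $f$ and $f'$ are positive on $[x-\tau,\infty)$, and $\psi=f/f'$ is increasing and concave there. The logarithmic derivative of $f+f'$ is

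$$\frac1\psi\Big(1-\frac{\psi'}{1+\psi}\Big).$$

Evaluate this at $x-\tau$. If $\psi\ge1/\phi$ there, it is at most $\phi$. Otherwise, concavity gives $\psi'\ge(1/\phi-\psi)(1+\phi)$, while $1+\psi\le(1+\phi)/\phi$. Hence $\psi'/(1+\psi)\ge1-\phi\psi$, and the logarithmic derivative is again at most $\phi$. This proves the claim.

Apply the claim $\kappa-1$ times. The polynomial $h=(1+\partial_s)^{\kappa-1}f$ then satisfies $h(-1)>0$ and $0\le h'(-1)\le\phi h(-1)$. So $\Lambda f=h(-1)+h'(-1)>0$. The identity $(1+\partial_s)^\kappa(sf)=s(h+h')+\kappa h$ gives

$$\Lambda(sf)=(\kappa-1)h(-1)-h'(-1)\ge0.\qquad\square$$

A real polynomial $P$ is *stable* if it has no zeros with all variables in the open upper half-plane. In that region $\operatorname{Im}(\partial_iP/P)\le0$, as one sees by factoring $P$ in the $i$th variable. The operators $1+\partial_i$ preserve stability, and so does setting a variable to a real value, unless the result is zero.

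A real point $\zeta$ is *above the roots* of $P$ if $P>0$ on the orthant $\zeta+[0,\infty)^n$. For stable $P$, each $\partial_iP/P$ is nonnegative on that orthant and nonincreasing in every variable [16, Lemma 5.7].

**Theorem 8.2.** *Let $\xi_1,\dots,\xi_p$ be finitely supported random vectors in $\mathbb R^d$, and put $A_i=\mathcal E\xi_i\xi_i^*$. Let $X\succ0$, and let $k_i\ge3$ be integers with $k_i\ge\operatorname{tr}(X^{-1}A_i)+2$. Then one can choose values $\xi_{i,1},\dots,\xi_{i,k_i}$ in the support of each $\xi_i$ so that*

$$\sum_{i=1}^p\sum_{l=1}^{k_i}\xi_{i,l}\xi_{i,l}^*\succeq\sum_{i=1}^pA_i-X.$$

*Proof.* Set $Y=X-\sum A_i$. The polynomial

$$P_0(t,z)=\det\Big(tI+Y+\sum_iz_iA_i\Big)$$

is stable, since the matrix has positive definite imaginary part when all the variables lie in the upper half-plane. Let the $\xi_{i,l}$ be independent copies of $\xi_i$. A determinant is affine along a rank-one perturbation, so, as in [16, Theorem 4.1],

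$$\mathcal E\det\Big(tI+Y+\sum_{i,l}\xi_{i,l}\xi_{i,l}^*\Big)=\prod_i(1+\partial_{z_i})^{k_i}P_0(t,z)\Big|_{z=0}. \tag{8.1}$$

The right side is real-rooted in $t$. The same argument gives real-rootedness for any distributions of the independent vectors. By [16, Lemma 3.5 and Theorem 3.4], the outcomes therefore form an interlacing family, and some outcome has largest root at most that of (8.1). It suffices to show that the origin is above the roots of $\prod_i(1+\partial_{z_i})^{k_i}P_0$.

The point $(t,z)=(0,1,\dots,1)$ is above the roots of $P_0$. At this point $\partial_{z_i}P_0/P_0=\operatorname{tr}(X^{-1}A_i)\le k_i-2$. The theorem follows by applying the next claim once for each $j=1,\dots,p$.

*Claim.* Let $P$ be stable, let $\zeta$ be above its roots, and suppose that $\partial_jP(\zeta)\le(\kappa-2)P(\zeta)$ for an integer $\kappa\ge3$. Put $\widehat P=(1+\partial_j)^\kappa P$ and $\widehat\zeta=\zeta-\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $\widehat\zeta$ is above the roots of $\widehat P$, and

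$$\frac{\partial_i\widehat P(\widehat\zeta)}{\widehat P(\widehat\zeta)}\le\frac{\partial_iP(\zeta)}{P(\zeta)}\qquad(i\ne j).$$

For any $w\ge0$, monotonicity shows that $s\mapsto P(\zeta+w+s\mathbf e_j)$ satisfies the hypotheses of Lemma 8.1. Applying $\Lambda$ to it gives $\widehat P(\widehat\zeta+w)>0$. This proves the first assertion.

For the second, let $f(s)=P(\zeta+s\mathbf e_j)$ and $g(s)=\partial_iP(\zeta+s\mathbf e_j)$. By continuity, the real rational function $g/f$ has nonpositive imaginary part in the upper half-plane. It therefore has the form

$$\frac{g(s)}{f(s)}=\alpha-\alpha's+\sum_l\frac{c_l}{s+r_l},$$

where $\alpha',c_l\ge0$ and the $-r_l<0$ are zeros of $f$. Since $g/f\ge0$ on $[0,\infty)$, we have $\alpha'=0$. With $f_l=f/(s+r_l)$, it follows that

$$g-\frac{g(0)}{f(0)}f=-\sum_l\frac{c_l}{r_l}\,sf_l.$$

Each $f_l$ satisfies the hypotheses of Lemma 8.1, so $\Lambda g\le(g(0)/f(0))\Lambda f$. Since $\Lambda g=\partial_i\widehat P(\widehat\zeta)$ and $\Lambda f=\widehat P(\widehat\zeta)$, the claim follows. □
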